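\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Att}{\mathit{Att}}
\newcommand{\var}{\mathit{var}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\inl}{\mathit{in}}
\newcommand{\outl}{\mathit{out}}
\newcommand{\Proj}{\mathit{Proj}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\CQA}[1]{\mathcal{D}^{\mathcal{#1}}_{F,Q}}
\newcommand{\Cert}{\mathsf{CERTAINTY}}

\begin{document}
\title{The Complexity of Preferred Consistent Query Answering for
Self-Join-Free Conjunctive Queries and Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
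\maketitle

\begin{abstract}
A priority on conflicting facts singles out three families of preferred
repairs of an inconsistent database: the globally-, Pareto-, and
completion-optimal ones. We determine the data complexity of consistent
query answering over each family, for every set of functional
dependencies and every Boolean self-join-free conjunctive query without
built-in predicates. For completion-optimal repairs the problem is
first-order expressible or complete for one of LOGSPACE, NL, PTIME, and
coNP. For Pareto-optimal repairs it is first-order expressible,
LOGSPACE-complete, or coNP-complete. For globally-optimal repairs the
one further possibility is $\Pi^p_2$-completeness. A syntactic test
tells which case applies. We also show that completion-optimal repair
checking is PTIME-complete for a fixed set of two functional
dependencies, which answers a question of Staworko, Chomicki, and
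Marcinkowski.
\end{abstract}

\section{Introduction}

Consistent query answering~\cite{ABC99} accepts an answer from an
inconsistent database only if every repair of the database supports it.
Staworko, Chomicki, and Marcinkowski~\cite{SCM12} added a
\emph{priority}, which says for some pairs of conflicting facts which
fact should win. They defined three families of repairs that respect the
priority, and asked how far the frontier of tractability moves when only
these repairs count. For each family they gave a hard combination of
constraints and query. They also gave one tractable case: ground queries
with one functional dependency (FD) per relation.

Later work classified all sets of FDs for two problems that involve no
query: checking global optimality~\cite{FKK15} and testing whether the
Pareto-optimal repair is unique~\cite{KLP16}. Koutris and
Wijsen~\cite{KW17,KW19} classified all self-join-free conjunctive
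queries, but with one key per relation and no priority. In this paper we
locate the frontier for all such queries, all sets of FDs, and all three
families. It depends on how these three ingredients interact.

\begin{example}\label{ex:intro}
Take the relations $\Proj(\mathit{Dept},\mathit{Mgr},\mathit{Task},
\mathit{Lead})$ and $\Rev(\mathit{Task},\mathit{Name})$, with the FDs
\[
\Proj:\mathit{Dept}\to\mathit{Mgr}
\quad\text{and}\quad
\Proj:\mathit{Dept}\,\,\mathit{Task}\to\mathit{Lead}.
\]
The following query asks whether some task under Mary is led by one of
its own reviewers:
\[
Q_0=\exists x,z,w.\ \Proj(x,\mathit{Mary},z,w)\land\Rev(z,w).
\]
Without priorities its consistent answer is first-order expressible.
With priorities the problem is $\Pi^p_2$-complete for globally-optimal
repairs, coNP-complete for Pareto-optimal repairs, and PTIME-complete
for completion-optimal repairs.

Now add the FD $\Rev:\mathit{Task}\to\mathit{Name}$. Without priorities
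the answer is still first-order expressible, but for completion-optimal
repairs the problem becomes coNP-complete. If we then replace $x$ by a
constant, it is PTIME-complete again. If we replace $z$ by a constant
instead, it is NL-complete. \qed
\end{example}

Most of this variety comes from completion optimality. A
completion-optimal repair is built by considering the facts in one
linear order that respects the priority. This ties together choices that
the constraints alone leave independent, such as the leaders of different
tasks of one department. A department can have exponentially many
admissible combinations of leaders, and they need not form a product.
We therefore give each choice a \emph{scope} (the department) as well as
a \emph{key} (the department and the task), and extend the attack graphs
of~\cite{Wij12,KW17} accordingly.

Our results concern FDs and Boolean self-join-free conjunctive queries
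without built-in predicates. They are as follows.
\begin{itemize}
\item An effective classification of the data complexity of preferred
  consistent query answering for the three families, with six
  complexity classes in all (Theorem~\ref{thm:main}).
\item A polynomial-time algorithm for certain answers when choices are
  dependent within a scope, provided that the extended attack graph has
  no strong cycle of length two (Theorem~\ref{thm:scoped}). The
  algorithm only needs a test for whether a given set of tuples can be
  avoided.
\item PTIME-completeness of completion-optimal repair checking for two
  fixed FDs (Corollary~\ref{cor:check}). This was left open
  in~\cite{SCM12}.
\end{itemize}

Section~\ref{sec:prelim} fixes the terminology and
Section~\ref{sec:class} states the classification.
Sections~\ref{sec:global}, \ref{sec:pareto}, and~\ref{sec:completion}
prove the lower bounds for the three families.
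Section~\ref{sec:tractable} gives the algorithms and completes the
proof. Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:future} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Integrity constraints and queries}

An \emph{instance} is a finite set of facts over an infinite domain of
constants. Throughout, $F$ is a set of FDs; left-hand sides may be
empty. When a relation is understood, $\Att$ is its set of attributes
and $Z^+$ is the closure of $Z\subseteq\Att$ under $F$. The set $Z$ is
\emph{closed} if $Z^+=Z$. A \emph{key dependency} is an FD $Z\to\Att$.
Two facts \emph{conflict} if together they violate $F$. Equivalently,
they belong to the same relation and their \emph{agreement set}, the set
of attributes on which they agree, is not closed. A \emph{repair} of $I$
is a maximal subset of $I$ without conflicts.

A \emph{query} $Q$ is an existentially closed conjunction of relational
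atoms in which no relation name occurs twice. Constants and repeated
variables are allowed. We refer to an atom by its relation name. For a
valuation $\theta$ of the variables, $\theta(R)$ is the fact obtained
from the atom $R$, and $\theta(Q)$ is the set of all these facts. A fact
is \emph{matching} if it has the form $\theta(R)$.

\subsection{Preferred repairs}

A \emph{priority} on $I$ is an acyclic relation $\succ$ that relates only
conflicting facts. If $g\succ h$, then $g$ \emph{dominates} $h$. A
\emph{schedule} is a linear order of $I$ in which every fact comes before
the facts that it dominates. A schedule \emph{produces} the repair
obtained by scanning the facts in that order and keeping each fact that
conflicts with no fact kept so far. We use the following
characterizations from~\cite{SCM12}.

\begin{definition}[Preferred repairs]
A repair $J$ of $I$ is
\begin{itemize}
\item \emph{globally optimal} ($\mathcal G$) if it has no
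  \emph{improvement}, that is, no consistent $J'\subseteq I$ with
  $J'\neq J$ such that every fact of $J\setminus J'$ is dominated by a
  fact of $J'\setminus J$;
\item \emph{Pareto optimal} ($\mathcal P$) if every fact of
  $I\setminus J$ conflicts with a fact of $J$ that it does not dominate;
\item \emph{completion optimal} ($\mathcal C$) if some schedule produces it.
\end{itemize}
\end{definition}

Completion-optimal repairs are globally optimal, and globally-optimal
repairs are Pareto optimal. Each family is nonempty, and it contains all
repairs if the priority is empty~\cite{SCM12}. If $I$ is split into parts
with no conflicts between them, then the preferred repairs of $I$ are the
unions of preferred repairs of the parts.

\subsection{Data complexity}

For fixed $F$, $Q$, and $\mathcal X\in\{\mathcal G,\mathcal P,\mathcal C\}$,
the problem $\CQA{X}$ asks, given $I$ and a priority $\succ$, whether $Q$
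holds in every $\mathcal X$-preferred repair. The input relation $\succ$
is assumed to be a priority; an algorithm need not verify this. The
problem is \emph{in FO} if a first-order sentence over $I$ and $\succ$
decides it. We use first-order reductions for LOGSPACE-hardness,
logarithmic-space reductions for NL- and PTIME-hardness, and
polynomial-time reductions otherwise.

\begin{theorem}[\cite{SCM12,FKK15}]\label{thm:known}
Pareto and completion optimality can be checked in PTIME, so $\CQA{P}$
and $\CQA{C}$ are in coNP. The problem $\CQA{G}$ is in $\Pi^p_2$. Global
optimality can be checked in PTIME if the FDs of each relation are
equivalent to one FD or to two key dependencies.
\end{theorem}

\section{The classification}\label{sec:class}

\subsection{Layers}

\begin{definition}[Layers]
For a relation $R$ let $D_0=\varnothing$, and for $i\geq1$ let
\[
K_i=\bigcap\{Z\subseteq\Att\mid D_{i-1}\subseteq Z,\ Z\text{ is not closed}\},
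\qquad D_i=K_i^+,
\]
where the empty intersection is $\Att$. In an instance, an
\emph{$i$-block} is a maximal set of $R$-facts that agree on $K_i$, and an
\emph{$i$-cluster} is a maximal set of $R$-facts that agree on $D_i$.
\end{definition}

\begin{definition}[Depth]
An attribute of an atom of $Q$ is \emph{visible} if it holds a constant
or a variable that has another occurrence in $Q$. The \emph{depth} of the
atom is the least $d\geq0$ such that $K_{d+1}$ contains all visible
attributes. It is infinite if there is no such $d$.
\end{definition}

We have $K_1\subseteq D_1\subseteq K_2\subseteq\cdots$, and the sequence
is constant from the first closed $K_i$ on. Hence, for an atom of finite
depth $d\geq 1$, the sets $K_1,\ldots,K_d$ are not closed and
$K_1\subsetneq D_1\subsetneq\cdots\subsetneq K_d\subsetneq D_d$.

The FDs of $R$ are equivalent to one FD if and only if $K_2=\Att$.
Indeed, if $K_2=\Att$, then the non-closed sets are those that contain
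$K_1$ but not $D_1$, exactly as for the FD $K_1\to D_1$. Conversely, a
nontrivial FD $X\to Y$ gives $K_1=X$ and $D_1=X\cup Y$, and all supersets
of $X\cup Y$ are closed.

\begin{lemma}\label{lem:layers}
Let $b$ be an $i$-block inside an $(i-1)$-cluster $c$.
\begin{enumerate}
\item[(i)] No fact of $b$ conflicts with a fact of $c\setminus b$. Any two
  facts in different $i$-clusters of $b$ conflict.
\item[(ii)] A repair $J$ that meets $c$ meets exactly one $i$-cluster of
  $b$. If a schedule produces $J$, this is the cluster of the earliest
  fact of $b$.
\item[(iii)] Choose one $j$-cluster in every $j$-block, for $1\leq j\leq d$.
  Some repair meets exactly those $d$-clusters that lie in chosen clusters
  at all these levels. Every repair arises from such a choice.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A set that contains $D_{i-1}$ but not $K_i$ is closed. A set that
contains $K_i$ but not $D_i$ is not closed.

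(ii) Take an $R$-fact $g\notin c$ and the least $j$ such that $g$ is
outside the $j$-cluster containing $c$. By (i) at level $j$, the fact $g$
conflicts with all of $c$ or with none of it. Since $J$ meets $c$, no fact
of $J\setminus b$ conflicts with a fact of $b$. So $J$ meets $b$ by
maximality, and a schedule producing $J$ keeps the earliest fact of $b$.
Uniqueness follows from (i).

(iii) Take one fact from each of the $d$-clusters described. By (i) these
facts do not conflict, so they extend to a repair. By (ii) and induction
on the level, this repair meets no other $d$-cluster. The last claim also
follows from (ii).
\end{proof}

Let $R$ have finite depth $d$. The \emph{view} of a repair $J$ on $R$ is
the set of matching $R$-facts of $I$ whose $d$-cluster meets $J$. For
$d=0$ it consists of all matching $R$-facts.

\begin{lemma}\label{lem:view}
Whatever the contents of the other relations, replacing the $R$-facts of
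a repair by its view on $R$ does not change the truth value of $Q$.
\end{lemma}
\begin{proof}
The matching $R$-facts of $J$ are in the view. Conversely, if $g$ is in
the view, then $J$ contains a fact $g'$ of the $(d+1)$-block of $g$, by
Lemma~\ref{lem:layers}(ii). The facts $g$ and $g'$ agree on the visible
attributes. The other attributes hold variables that occur only once, so
$g'$ can replace $g$ in a satisfying valuation.
\end{proof}

\subsection{Scoped queries and attacks}

A \emph{scoped query} $q$ is a finite set of atoms $G$, each with three
sets of variables $s(G)\subseteq k(G)\subseteq v(G)$: its \emph{scope},
its \emph{key}, and all its variables. The FD of $G$ is $k(G)\to v(G)$,
and $\cl(V)$ is the closure of a set $V$ of variables under the FDs of
all atoms. Two variables are \emph{adjacent} if some atom contains both.
An atom $G$ \emph{meets} a set of variables if $v(G)$ does.

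\begin{definition}[Attacks]
Let $\fix(G)$ be the closure of $s(G)$ under the FDs of the atoms other
than $G$. Let $U_G$ be the set of variables reachable from
$v(G)\setminus\fix(G)$ by paths that avoid $\fix(G)$.
\begin{itemize}
\item $G$ \emph{attacks} $H\neq G$ if $H$ meets $U_G$. The attack is
  \emph{strong} if $k(H)\not\subseteq\cl(s(G))$. The attacks are the edges
  of the \emph{attack graph}.
\item Two atoms form a \emph{critical pair} if they attack each other and
  at least one of the two attacks is strong.
\item $G$ is \emph{coupled} if $k(G)\not\subseteq\fix(G)$.
\end{itemize}
\end{definition}

The set $U_G$ is empty or connected. We will use three observations.
\begin{enumerate}
\item[(A1)] The variables of $G$, and of every atom that meets $U_G$, lie
  in $U_G\cup\fix(G)$.
\item[(A2)] If $H\neq G$ meets $U_G$, then so does $k(H)$, since otherwise
  $k(H)\subseteq\fix(G)$ and hence $v(H)\subseteq\fix(G)$. If $G$ is
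  coupled, then $k(G)$ also meets $U_G$, we have $\fix(G)=\cl(s(G))$, and
  all attacks from $G$ are strong.
\item[(A3)] If $G$ is not coupled, then enlarging its scope to its key
  changes neither the attacks nor their strength.
\end{enumerate}

The problem $\Cert(q)$ ignores scopes. Its input has a relation over
$v(G)$ for every atom $G$. It asks whether $q$ is satisfied however one
selects, in each relation, one tuple for each value of the key that
occurs there. When all scopes equal the keys, our attack graph is that of
Koutris and Wijsen. (An empty key can be padded with a constant.)

\begin{theorem}[\cite{KW17,KW19}]\label{thm:kw}
Suppose that $s(G)=k(G)$ for all atoms of $q$. If $q$ has a critical pair,
then $\Cert(q)$ is coNP-complete. Otherwise it is in FO if the attack
graph is acyclic, and LOGSPACE-complete if the attack graph has a cycle.
\end{theorem}

This formulation uses the fact that an attack graph with a cycle
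containing a strong attack has such a cycle of length
two~\cite[Lemma~3.6]{KW17}.

\subsection{The main theorem}

For an atom $R$ of $Q$, let $\var(Z)$ be the set of variables that it
holds at the attributes $Z$.

\begin{definition}[Selectors]
Suppose that all atoms of $Q$ have finite depth. The scoped query
$Q^\flat$ contains every atom $R$ of $Q$, with
$s(R)=k(R)=v(R)=\var(\Att)$. If $R$ has depth $d$, then $Q^\flat$ also
contains \emph{selectors} $R_1,\ldots,R_d$, where
\[
v(R_i)=\var(D_i),\qquad k(R_i)=\var(K_i),\qquad
s(R_i)=\begin{cases}\var(K_1)&\text{if }i=1,\\
\var(D_{i-1})&\text{if }i\geq2.\end{cases}
\]
The atom $R$ is \emph{narrow} if $d\leq2$ or
$\var(K_{d-1})\subseteq\cl(\var(K_1))$ in $Q^\flat$.
\end{definition}

\begin{definition}[Tame and simple pairs]
The pair $(F,Q)$ is \emph{tame} if all atoms of $Q$ have finite depth, all
are narrow, and $Q^\flat$ has no critical pair. It is \emph{simple} if the
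FDs of every atom of positive depth are equivalent to one FD.
\end{definition}

Infinite depth counts as positive. In a simple pair all depths are at
most $1$. Both properties are decidable from $F$ and $Q$.

\begin{theorem}\label{thm:main}
Let $F$ be a set of FDs and let $Q$ be a Boolean self-join-free
conjunctive query without built-in predicates.
\begin{enumerate}
\item If $(F,Q)$ is not tame, then $\CQA{C}$ is coNP-complete. If it is
  tame, then $\CQA{C}$ is
  \begin{enumerate}
  \item PTIME-complete, if some selector is coupled;
  \item NL-complete, if no selector is coupled and some depth is at
    least $2$;
  \item LOGSPACE-complete, if all depths are at most $1$ and the attack
    graph of $Q^\flat$ has a cycle;
  \item in FO, if all depths are at most $1$ and the attack graph is
    acyclic.
  \end{enumerate}
\item If $(F,Q)$ is tame and simple, then (c) and (d) hold also for
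  $\CQA{P}$ and $\CQA{G}$.
\item If $(F,Q)$ is not both tame and simple, then $\CQA{P}$ is
  coNP-complete. In this case $\CQA{G}$ is $\Pi^p_2$-complete if the FDs
  of some atom of positive depth are equivalent neither to one FD nor to
  two key dependencies, and coNP-complete otherwise.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, global and Pareto optimality have
the same tractable pairs, and completion optimality has strictly more.

\begin{example}
In Example~\ref{ex:intro} the atom $\Proj$ has depth $2$. The selector
$\Proj_2$ has scope $\{x\}$, key $\{x,z\}$, and variables $\{x,z,w\}$. It
is coupled, and $U_{\Proj_2}=\{z,w\}$. No other atom attacks, so case
1(a) applies. The additional FD creates a selector $\Rev_1$ with
$U_{\Rev_1}=\{x,w\}$, and $\Proj_2,\Rev_1$ is a critical pair. If $x$ is
replaced by a constant, then $w\in\fix(\Rev_1)$ and $\Rev_1$ no longer
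attacks. If $z$ is replaced instead, then $\Proj_2$ is not coupled and
does not attack. \qed
\end{example}

We close the section with two facts about selectors.

\begin{lemma}\label{lem:narrow}
Let $R$ be narrow of depth $d$, and let $2\leq i<d$. Then $\var(K_i)$ lies
in the closure of $\var(D_{i-1})$ under the FDs of the selectors of the
other relations. Hence a coupled selector of $R$ can only be $R_d$, with
$d\geq2$.
\end{lemma}
\begin{proof}
We have $\var(K_i)\subseteq\cl(\var(K_1))\subseteq\cl(\var(D_{i-1}))$. In
computing the last closure, the FDs of $R_j$ with $j<i$ add nothing. Those
with $j\geq i$ do not apply until all of $\var(K_i)$ has been obtained.
\end{proof}

\begin{proposition}\label{prop:classical}
If all depths are finite, then $\Cert(Q^\flat)$ has a first-order
reduction to $\CQA{X}$, for each of the three families. Consequently,
$\CQA{X}$ is coNP-hard if two uncoupled atoms form a critical pair. It is
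LOGSPACE-hard if all depths are at most $1$ and the attack graph has a
cycle.
\end{proposition}
\begin{proof}
We clean an input of $\Cert(Q^\flat)$, separately for each atom $R$ of
$Q$. First delete the $R$-tuples whose projection is missing from some
$R_i$. Then, for $i=d,\ldots,1$, find the tuples of $R_i$ that have no
extension in $R$. For each of them delete all tuples of
$R_i,\ldots,R_d,R$ that extend its key value. The first step removes
tuples that occur in no satisfying valuation. The later steps preserve
the answer because selecting the tuple without an extension makes all the
deleted tuples useless.

Now every $R_i$ is a projection of $R$. Regard the $R$-tuples as matching
facts, and take the empty priority. The tuples of $R_i$ are the
$i$-clusters and their key values are the $i$-blocks. The reduction is
correct by Lemmas~\ref{lem:layers}(iii) and~\ref{lem:view}. The
consequences follow from (A3) and Theorem~\ref{thm:kw}.
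\end{proof}

\section{Globally-optimal repairs}\label{sec:global}

In this section and the next, hardness comes from a single relation. The
query may see only one useful attribute of that relation, so the
reductions must signal their outcome through that attribute. A triple
$(I,\succ,f)$ over one relation, with $f\in I$, is \emph{$A$-marked} if
every repair that contains a fact agreeing with $f$ on the attribute $A$
contains $f$.

\begin{lemma}\label{lem:marked}
Let $A$ be a visible attribute of $R$. The problem of deciding whether $f$
belongs to all $\mathcal X$-preferred repairs of an $A$-marked triple over
$R$ reduces to $\CQA{X}$.
\end{lemma}
\begin{proof}
Fix a valuation $\theta$. Rename the values in each column injectively,
so that $f$ becomes $\theta(R)$ and every other value becomes a new
constant used in that column only. This preserves conflicts. Add
$\theta(S)$ for every other atom $S$. A repair with $f$ satisfies $Q$. In
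a repair without $f$, no value in column $A$ of $R$ occurs in $Q$ or in
any other column of any relation. Since $A$ is visible, $Q$ fails.
\end{proof}

\begin{theorem}\label{thm:global}
If an atom $R$ has positive depth and its FDs are equivalent neither to
one FD nor to two key dependencies, then $\CQA{G}$ is $\Pi^p_2$-hard.
\end{theorem}
\begin{proof}
Fix a visible attribute $A\notin K_1$. Let $\Psi$ be a
$\forall^*\exists^*$ quantified Boolean formula with CNF matrix $\Phi$. We
construct an $A$-marked triple in which $f$ belongs to all
globally-optimal repairs if and only if $\Psi$ is true. The construction
depends on the inclusion-minimal non-closed sets of attributes, whose
intersection is $K_1$.

\medskip\noindent\emph{One minimal set.}
Here $K_1$ is not closed. Since $K_2\neq\Att$, there is a non-closed $Z$
with $K_1\subsetneq D_1\subsetneq Z\subsetneq\Att$. We use one $1$-block
with two $1$-clusters. The first has a fact $a_\ell$ for every universal
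literal $\ell$ and a fact $a_\gamma$ for every clause $\gamma$. The second
has $f$ and a fact $b_\ell$ for every literal $\ell$. Facts in different
clusters agree exactly on $K_1$. Within a cluster, facts of complementary
literals agree exactly on $Z$, and all other pairs exactly on $D_1$. Put
$b_\ell\succ a_\ell$ for universal $\ell$, and $b_\ell\succ a_\gamma$ for
$\ell\in\gamma$.

A repair without $f$ lies in the first cluster, so the triple is
$A$-marked. Such a repair consists of all $a_\gamma$ and the true literals
of an assignment $\alpha$ to the universal variables. An improvement must
lie in the second cluster and dominate every fact of the repair. It
exists exactly when $\alpha$ extends to a model of $\Phi$.

\medskip\noindent\emph{Several minimal sets.}
There are two cases.
\begin{enumerate}
\item[(I)] There are three distinct minimal non-closed sets
  $Z_1,Z_2,Z_3$. We choose them with $A\notin Z_1$.
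\item[(II)] There are exactly two, $Z_1$ and $Z_2$, so
  $A\notin Z_1\cap Z_2$. If both had closure $\Att$, the FDs would be
  equivalent to two key dependencies. So we may assume that
  $Y=Z_1^+\neq\Att$.
\end{enumerate}
By minimality, every subset of $Z_i\cap Z_j$ with $i\neq j$ is closed.

Replace each universal variable $u$ in $\Phi$ by a new existential
variable $u'$, and add the clauses $\neg u\lor u'$ and $u\lor\neg u'$.
Now each universal literal occurs exactly once. Each clause has at least
one existential literal and at most one universal literal. Let the
clauses be $\gamma_1,\ldots,\gamma_n$.

We build a directed graph with \emph{hubs} $h_1,\ldots,h_n$, and put
$h_{n+1}=h_1$. Each occurrence of a literal in $\gamma_i$ has its own
\emph{route}, a path from $h_i$ to $h_{i+1}$ with new inner vertices. The
route of a universal literal $\ell$ has a designated inner vertex
$w_\ell$. For every two complementary occurrences of existential literals
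we designate a \emph{crossing}: an inner vertex $x$ on one route and an
inner vertex $x'$ on the other. At a crossing, $y,y'$ denote the arcs
entering $x,x'$, and $z,z'$ the arcs leaving them. The hubs and designated
vertices are all distinct and are called \emph{special}. Consecutive
special vertices of a route are at distance $12$.

The facts are the vertices, the arcs, a \emph{blocker} $b_\ell$ for every
universal literal $\ell$, and $f$. They are grouped into colored
\emph{links}.
\begin{itemize}
\item For every vertex $p$, the link $\inl(p)$ of color $1$ contains $p$
  and the arcs entering it. The link $\outl(p)$ of color $2$ contains $p$
  and the arcs leaving it.
\item The blocker $b_\ell$ is added to $\inl(w_\ell)$, and
  $\{b_u,b_{\neg u}\}$ is a link of color $2$.
\item The fact $f$ is added to $\inl(h_1)$ if $A\notin Z_1$, and to
  $\outl(h_1)$ otherwise.
\end{itemize}

\noindent\emph{Claim.} Values can be assigned so that no other fact agrees
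with $f$ on $A$, and the conflicts are exactly the pairs within a link
together with the following pairs at each crossing:
\begin{itemize}
\item $\{y,y'\}$;
\item in case (II), also $\{y,x'\}$ and $\{y',x\}$;
\item in case (II) with $Z_2\subseteq Y$, also $\{z,x'\}$, $\{z',x\}$, and
  $\{z,z'\}$.
\end{itemize}

In case (I), add a link $\{y,y'\}$ of color $3$ at each crossing. The $11$
vertices between two consecutive special vertices contribute a chain of
$22$ two-element links, which we call a \emph{stretch}. Recolor the links
number $3,6,\ldots,21$ of each stretch with color $3$. Every fact is in at
most one link of each color, and any four consecutive links of a stretch
use all three colors. Let two facts agree on an attribute $B$ if and only
if they are joined by a path of links whose colors $i$ all satisfy
$B\in Z_i$. Paths are taken in the incidence graph of facts and links.

Without the stretches this graph is a forest, so every cycle contains a
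whole stretch. A simple path that misses a color cannot traverse a
stretch, and so it contains at most six links of any one stretch. The
union of two such paths therefore has no cycle. Hence two facts are
joined by at most one simple path that misses a color. If there is one,
their agreement set is the intersection of the $Z_i$ over its colors. If
there is none, their agreement set is $Z_1\cap Z_2\cap Z_3$. So two facts
in a link of color $i$ agree exactly on $Z_i$, and every other pair agrees
on a subset of some $Z_i\cap Z_j$ with $i\neq j$.

In case (II), let agreement on $B$ be the least equivalence relation that
identifies the members of each link of color $i$ when $B\in Z_i$, and
identifies $x$ with $x'$ at each crossing when $B\in Y$. The attributes of
$Z_1\cap Z_2$ are then constant. For $B\in Z_1\setminus Z_2$ the
nontrivial classes are the links of color $1$, with $\inl(x)$ and
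$\inl(x')$ merged. For $B\in Z_2\setminus Z_1$ they are the links of color
$2$, with $\outl(x)$ and $\outl(x')$ merged if $B\in Y$. On any other
attribute only $x$ and $x'$ can agree. So $x$ and $x'$ agree exactly on
$Y$, which is closed and is not $\Att$. All other pairs in a (merged) link
of color $1$ agree exactly on $Z_1$, and pairs in a link of color $2$
agree exactly on $Z_2$. The pairs $\{z,x'\}$, $\{z',x\}$, $\{z,z'\}$ agree
exactly on $Z_2\cap Y$, which is closed unless $Z_2\subseteq Y$. The
remaining pairs agree exactly on $Z_1\cap Z_2$.

In both cases the only link containing $f$ has a color $i$ with
$A\notin Z_i$. This proves the claim.

\medskip
Order the arcs route by route, following the direction of each route. The
routes of existential literals come first, by increasing clause index.
Every arc dominates its tail and all later arcs with which it conflicts.
In case (II) we add $y\succ x'$ and $y'\succ x$ at each crossing. Finally,
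$f$ dominates the arcs in its link. This relation is acyclic.

Suppose that an assignment $\alpha$ to the universal variables does not
extend to a model of $\Phi$. Let $J$ consist of all vertices, except that
$w_\ell$ is replaced by $b_\ell$ for each universal literal $\ell$ that is
false under $\alpha$. This is a repair without $f$. Suppose that it has an
improvement $J'$. Only arcs dominate facts of $J$, so $J'$ contains an
arc. Blockers are undominated, so $J'$ keeps those of $J$. Hence the head
of any arc $e\in J'$ is in $J\setminus J'$ and is dominated by an arc of
$J'$. That arc must leave the head: the only other candidate is the arc
entering the other vertex of a crossing, and it conflicts with $e$. So
$J'$ contains a directed cycle, which consists of one route for each
clause. None of these routes belongs to a false universal literal. No two
belong to complementary existential literals, since $y$ and $y'$ conflict.
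This extends $\alpha$ to a model, a contradiction. Thus $J$ is globally
optimal.

Conversely, suppose that $\Psi$ is true and that $J$ is a globally-optimal
repair without $f$. Pareto optimality, applied to $f$, gives $h_1\in J$.
Call a route \emph{open} unless it belongs to a universal literal $\ell$
with $b_\ell\in J$. We show that both ends of every arc of an open route
are in $J$.

Let $e$ be the first arc for which this fails. Its tail is $h_1$ or the
head of an earlier arc of an open route. So its tail is in $J$, while $e$
and its head are not. An earlier arc that conflicts with $e$ lies on an
existential route, so it has its tail in $J$ and is not in $J$ itself. No
blocker in $J$ conflicts with $e$. Hence $e$ dominates every fact of $J$
with which it conflicts, with one possible exception: in case (II), $e$
may be the arc $z$ of a crossing and conflict with $x'\in J$. Without the
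exception, $e$ contradicts Pareto optimality. With it, insert both $y$ and
$z$, which do not conflict, and delete the facts that conflict with them.
By the same reasoning, $y$ dominates all facts of $J$ that conflict with
it except $x$. Since $z\succ x$ and $y\succ x'$, we obtain an improvement,
again a contradiction.

For each universal variable $u$, at most one of $b_u,b_{\neg u}$ is in $J$.
So some assignment to the universal variables makes true only literals
with open routes. Extend it to a model of $\Phi$, and choose the route of
one true literal in each clause. The arcs of these routes are outside $J$
and do not conflict with each other. Any arc that conflicts with one of
them is incident to a hub or lies on an existential route, so it is not in
$J$. The facts of $J$ that conflict with the chosen arcs are therefore
vertices of the chosen routes, or crossing partners $x'$ of such vertices
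in case (II). Each is dominated by a chosen arc. So $J$ has an
improvement, a contradiction. Lemma~\ref{lem:marked} finishes the proof.
\end{proof}

\section{Pareto-optimal repairs}\label{sec:pareto}

The first reduction uses Pareto optimality in one direction and completion
optimality in the other. It therefore applies to all three families.

\begin{proposition}\label{prop:infinite}
If some atom has infinite depth, then $\CQA{P}$, $\CQA{G}$, and $\CQA{C}$
are coNP-hard.
\end{proposition}
\begin{proof}
Let $K$ be the final value of the sequence $K_i$, and let $A\notin K$ be
visible. The set $K$ is closed and is the intersection of its non-closed
supersets. So it has two distinct minimal non-closed supersets $Z_1,Z_2$
with $A\notin Z_1$, and $Z_1\cap Z_2$ is closed. Represent an edge $(a,b)$
of a bipartite graph by the fact that has $0$ on $Z_1\cap Z_2$, $a$ on
$Z_1\setminus Z_2$, $b$ on $Z_2\setminus Z_1$, and $(a,b)$ elsewhere. Two
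edges conflict exactly when they share a vertex, so repairs are maximal
matchings. If $b$ has degree one, then no other edge agrees with $(a,b)$
on $A$.

Given a CNF formula $\Phi$, take a vertex $o$ for each occurrence of a
literal, a vertex $\gamma$ for each clause, and vertices $r,a,b$. The edges
have five ranks:
\begin{enumerate}
\item the edges of a path $o,p,s,p',o'$ with new inner vertices, for every
  two complementary occurrences $o,o'$;
\item $o\gamma$, for every occurrence $o$ in a clause $\gamma$;
\item $\gamma r$, for every clause $\gamma$;
\item $ra$;
\item $f=ab$.
\end{enumerate}
The graph is bipartite. An edge dominates the adjacent edges of larger
rank. This gives an $A$-marked triple.

A Pareto-optimal matching without $f$ contains $ra$. Every edge $\gamma r$
dominates $ra$, so every clause is matched to one of its occurrences. If
$o$ is matched to its clause, then Pareto optimality applied to $op$ puts
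$ps$ into the matching. Since $ps$ and $p's$ conflict, no two such
occurrences are complementary. Hence $\Phi$ is satisfiable.

Conversely, given a model, choose one true occurrence in each clause.
Schedule the edges by rank, starting with the edges $ps$ for which $p$ is
adjacent to a chosen occurrence. These edges are disjoint, so the chosen
occurrences are unmatched after rank $1$. All clauses are then matched at
rank $2$. Hence $ra$ is kept and $f$ is not. So in each family $f$ belongs
to all preferred repairs if and only if $\Phi$ is unsatisfiable, and
Lemma~\ref{lem:marked} applies.
\end{proof}

\begin{theorem}\label{thm:pareto}
If $(F,Q)$ is not simple, then $\CQA{P}$ and $\CQA{G}$ are coNP-hard.
\end{theorem}
\begin{proof}
Take an atom of positive depth with $K_2\neq\Att$, and a visible
$A\notin K_1$. If $K_1$ is closed, then the depth is infinite and
Proposition~\ref{prop:infinite} applies. Otherwise the first construction
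in the proof of Theorem~\ref{thm:global} handles $\CQA{G}$.

For $\CQA{P}$ we use two clusters with the same agreement sets as in that
construction. Given a CNF formula, the first cluster has one fact for each
literal. The second has $f$ and one fact for each clause. The fact of a
clause dominates the facts of the literals that do not occur in it. The
triple is $A$-marked. The repairs without $f$ are the truth assignments,
and such a repair is Pareto optimal if and only if it contains a literal
of every clause. Now apply Lemma~\ref{lem:marked}.
\end{proof}

\section{Completion-optimal repairs}\label{sec:completion}

In this section all depths are finite, and hardness depends on the query as
a whole. We first describe three tools.

\paragraph{Copies.}
Let $R$ have depth $d\geq1$, let $m$ be an $R$-fact, and let
$Z\subseteq K_d$. Each use of the notation $m|Z$ creates a new fact that
agrees with $m$ on $Z$ and has new, distinct constants elsewhere. Some
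visible attribute lies outside $K_d$, so such a \emph{copy} takes part in
no valuation that satisfies $Q$.

\paragraph{Precedences.}
A priority relates only conflicting facts, but it can order other facts
indirectly. Let $2\leq j\leq d$, and suppose that for all $i<j$ every
$i$-block of $R$ is a single $i$-cluster. Let $\lhd$ be an acyclic relation
that relates only facts in a common $(j-1)$-cluster. To \emph{impose $\lhd$
at level $j$}, add for each pair $g\lhd h$ a copy $e=g|K_{j-1}$ with
$g\succ e\succ h$. This is a priority because $K_{j-1}$ is not closed.

We say that a repair \emph{drops} a matching fact if the fact is not in its
view. We write $g<h$ if $g$ precedes $h$ in a schedule.

\begin{lemma}\label{lem:prec}
After $\lhd$ is imposed, the schedules induce on the original $R$-facts
exactly the linear extensions of $\lhd$. The repair produced by a schedule
drops an original matching fact $m$ if and only if, for some $i$ with
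$j\leq i\leq d$, the earliest fact of the $i$-block of $m$ is outside the
$i$-cluster of $m$. These blocks contain only original facts.
\end{lemma}
\begin{proof}
The first claim is immediate. Every added fact forms a new
$(j-1)$-cluster, and it is never the earliest fact of its $(j-1)$-block.
So the repair meets all original $(j-1)$-clusters, and the rest follows
from Lemma~\ref{lem:layers}(ii).
\end{proof}

\paragraph{Separated valuations.}
Call a nonempty connected set $U$ of variables \emph{separating} if the key
of every atom of $Q^\flat$ that meets $U$ also meets $U$. For the elements
$t$ of a nonempty index set, put $\theta_t(x)=(x,t)$ if $x\in U$ and
$\theta_t(x)=(x,\bot)$ otherwise. Let $I_0=\bigcup_t\theta_t(Q)$.

Since $U$ is connected, the $\theta_t$ are the only valuations that satisfy
$Q$ in $I_0$. Since $U$ is separating, they satisfy the FDs of all
selectors. Thus, up to the depth of each atom, every block of $I_0$ is a
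single cluster, and no repair of $I_0$ drops a fact. If we now add copies
and precedences to one relation $R$, then by Lemma~\ref{lem:view} a repair
falsifies $Q$ if and only if it drops all the facts $m_t=\theta_t(R)$.

\begin{proposition}\label{prop:wide}
If some atom $R$ is not narrow, then $\CQA{C}$ is coNP-hard.
\end{proposition}
\begin{proof}
Let $W=\cl(\var(K_1))$, and let $j$ be least with
$\var(K_j)\not\subseteq W$. Then $2\leq j<d$ and
$\var(D_{j-1})\subseteq W$. The set $U$ of variables reachable from
$v(R)\setminus W$ by paths that avoid $W$ is separating, because
$W=\cl(W)$. Given a CNF formula $\Phi$, take as indices its clauses and all
literals over its variables. The facts $m_t$ lie in one $(j-1)$-cluster and
in distinct $j$-blocks. For every literal $\ell$ add
\[
e_\ell=m_\ell|K_j,\qquad s_\ell=m_\ell|D_j,\qquad g_\ell=m_\ell|K_{j+1}.
\]
For every clause $\gamma$ and every $\ell\in\gamma$ add
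$e_{\gamma,\ell}=m_\gamma|K_j$. Impose at level $j$ the acyclic relation
\[
s_{\neg\ell}\lhd e_\ell,\qquad
m_\ell\lhd e_{\gamma,\ell}\ \ (\ell\in\gamma),\qquad
m_\gamma\lhd g_\ell\ \ (\text{all }\gamma,\ell).
\]
By Lemma~\ref{lem:prec}, $m_\gamma$ is dropped if and only if
$e_{\gamma,\ell}<m_\gamma$ for some $\ell$. Likewise, $m_\ell$ is dropped
if and only if $g_\ell<m_\ell$ or $e_\ell$ precedes all of
$m_\ell,s_\ell,g_\ell$.

Suppose that all $m_t$ are dropped. Every clause $\gamma$ has a literal
$\ell$ with $m_\ell<e_{\gamma,\ell}<m_\gamma<g_\ell$, and therefore with
$e_\ell<s_\ell$. Two complementary literals cannot both have this
property, since that would give
$e_\ell<s_\ell<e_{\neg\ell}<s_{\neg\ell}<e_\ell$. So $\Phi$ is satisfiable.

Conversely, given a model, list first the $s_\ell$ for false $\ell$. Then
list the $e_\ell$, the $m_\ell$, and the $e_{\gamma,\ell}$ for true $\ell$,
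in this order. Continue with all $m_\gamma$, all $g_\ell$, the remaining
$s_\ell$ and $m_\ell$, and finally the other facts. This order extends
$\lhd$ and drops every $m_t$.
\end{proof}

\begin{proposition}\label{prop:critical}
If all atoms are narrow and some critical pair contains a coupled atom,
then $\CQA{C}$ is coNP-hard.
\end{proposition}
\begin{proof}
Let $G,H$ be the pair, with $G$ coupled. By Lemma~\ref{lem:narrow},
$G=R_d$ for an atom $R$ of depth $d\geq2$. Only selectors attack, and the
other selectors of $R$ have all their variables in $s(G)$. So $H=S_i$ for
some $S\neq R$.

Let $\Phi$ be a CNF formula with exactly three literals, over distinct
variables, in each clause. An \emph{occurrence} is a pair $t=(u,\gamma)$
such that the variable $u$ occurs in the clause $\gamma$. Put
$\theta_t(x)=(x,a,b)$, where $a=u$ if $x\in U_H$ and $a=\bot$ otherwise,
and $b=\gamma$ if $x\in U_G$ and $b=\bot$ otherwise. Let
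$I_0=\bigcup_t\theta_t(Q)$. By connectedness, a valuation that satisfies
$Q$ in $I_0$ uses a single $u$ on $U_H$ and a single $\gamma$ on $U_G$.
The atom $R$ meets both sets, so $(u,\gamma)$ is an occurrence. Thus the
$\theta_t$ are the only satisfying valuations.

By (A2), the $\theta_t$ satisfy the FD of every selector other than $H$,
and also the FD of $H$ if $H$ is coupled. So no facts are dropped outside
$R$ and $S$. After we add copies, a repair will falsify $Q$ if and only if,
for every $t$, it drops $m_t=\theta_t(R)$ or $m'_t=\theta_t(S)$.

The key of $G$ meets both $U_G$ and $U_H$, so the $m_t$ lie in distinct
$d$-blocks. The scope of $G$ avoids $U_G$, so the occurrences of one
variable lie in one $(d-1)$-cluster. Add $e_t=m_t|K_d$ for every $t$, and
impose $m_{t'}\lhd e_t$ at level $d$ whenever $t$ and $t'$ are
complementary. The fact $m_t$ is dropped if and only if $e_t<m_t$. Dropping
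two complementary occurrences would need $e_t<m_t<e_{t'}<m_{t'}<e_t$. On
the other hand, any set $T$ without complementary occurrences can be
dropped: list the $m_t$ with $t\notin T$, then the $e_t$ with $t\in T$,
then the remaining $m_t$, and then the remaining $e_t$.

Next we arrange that $S$ can drop any two occurrences of each clause,
independently for different clauses, but never all three. If $H$ is not
coupled, then $k(H)$ avoids $U_H$ and meets $U_G$, while $v(H)$ meets both.
So the $i$-blocks of $S$ are the clauses and its $i$-clusters are the
occurrences. At the other levels up to the depth of $S$, each block is a
single cluster. By Lemma~\ref{lem:layers}(iii) the empty priority on $S$
has the required effect.

If $H$ is coupled, then $i\geq2$ is the depth of $S$. As for $R$, the
$m'_t$ lie in distinct $i$-blocks, and the occurrences $t_0,t_1,t_2$ of one
clause lie in one $(i-1)$-cluster. Add $e'_t=m'_t|K_i$ and impose
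$m'_{t_{p+1}}\lhd e'_{t_p}$ at level $i$, with $p$ taken modulo $3$.
Dropping all three would create a cycle in the schedule. The order
$m'_{t_0},e'_{t_2},m'_{t_2},e'_{t_1},m'_{t_1},e'_{t_0}$ drops $t_1$ and
$t_2$, and the other pairs are symmetric.

Hence some completion-optimal repair falsifies $Q$ if and only if one can
choose an occurrence in each clause with no two of them complementary,
that is, if and only if $\Phi$ is satisfiable.
\end{proof}

The same tools give the lower bounds within PTIME.

\begin{proposition}\label{prop:low}
If some atom has depth at least $2$, then $\CQA{C}$ is NL-hard. If all
atoms are narrow and some selector is coupled, then $\CQA{C}$ is
PTIME-hard.
\end{proposition}
\begin{proof}
Let $R$ have depth at least $2$. Start from $\theta(Q)$ for a single
valuation $\theta$, and let $m=\theta(R)$. Given an acyclic directed graph
with vertices $a\neq b$, represent $a$ by $m$, $b$ by a copy $m|K_2$, and
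every other vertex by a copy $m|D_1$. Impose the edge relation at level
$2$. The $2$-block of $m$ contains only the facts for $a$ and $b$. So $m$
can be dropped if and only if some linear extension puts $b$ before $a$.
Thus $Q$ holds in all completion-optimal repairs if and only if $b$ is
reachable from $a$.

Now let $R_d$ be coupled. By (A2) the set $U_{R_d}$ is separating. It is
PTIME-complete to decide whether a propositional Horn program derives a
given goal~\cite{JL76}. By adding a rule from the goal to each
proposition, we may ask instead whether all propositions are derived. Take
the propositions as indices. The $m_t$ lie in one $(d-1)$-cluster and in
distinct $d$-blocks. For every rule $\rho$ with head $t$, add
$e_\rho=m_t|K_d$, and impose $m_{t'}\lhd e_\rho$ at level $d$ for each $t'$
in its body. Then $m_t$ is dropped if and only if $e_\rho<m_t$ for some
rule $\rho$ with head $t$. If all $m_t$ are dropped, induction along the
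schedule shows that all propositions are derived. Conversely, a derivation
of all propositions gives such a schedule. Since PTIME is closed under
complement, the claim follows.
\end{proof}

\begin{corollary}\label{cor:check}
For the relation $R(A,B,C,D,E)$ with the FDs $A\to B$ and $AC\to D$, it is
PTIME-complete to check whether a repair is completion optimal.
\end{corollary}
\begin{proof}
Here $K_1=A$, $D_1=AB$, $K_2=ABC$, and $D_2=ABCD$. Given a Horn program,
add the rules $t\leftarrow t$, so that every proposition is the head of a
rule. Take $m_t=R(0,0,t,1,0)$, and $e_\rho=R(0,0,t,0,\rho)$ for every rule
$\rho$ with head $t$. Impose the precedences of the last proof at level
$2$. The set of all $e_\rho$ is a repair. A schedule produces it if and
only if every $m_t$ is preceded by some $e_\rho$ with head $t$. As before,
this is possible if and only if all propositions are derived. Membership
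in PTIME is part of Theorem~\ref{thm:known}.
\end{proof}

\section{Tractable cases}\label{sec:tractable}

We first give an algorithm for scoped queries that makes no reference to
priorities. We then apply it to preferred repairs.

\subsection{Certain answers to scoped queries}

\begin{definition}[Uncertain database]
An \emph{uncertain database} for a scoped query $q$ gives every atom $G$ a
finite set $T_G$ of tuples over $v(G)$ and a nonempty family of subsets of
$T_G$, called \emph{states}. A \emph{group} is a maximal subset of $T_G$
that agrees on $s(G)$, and a \emph{key class} is a maximal subset that
agrees on $k(G)$. We require the following.
\begin{enumerate}
\item[(S1)] A state has at most one tuple in each key class.
\item[(S2)] If the part of a state in one group is replaced by the part of
  another state in that group, the result is a state.
\end{enumerate}
A \emph{world} consists of one state for each atom. The query is
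\emph{certain} if every world has a satisfying valuation. An
\emph{avoidance test} asks, for a given $B\subseteq T_G$, whether some
state of $G$ is disjoint from $B$.
\end{definition}

Algorithms receive the sets $T_G$. They access the states, which may be
exponentially many, only through avoidance tests.

\begin{lemma}\label{lem:uncoupled}
Suppose that no atom of $q$ is coupled. Delete every key class that some
state avoids. In each remaining key class $b$, keep the tuples $t$ for
which some state avoids $b\setminus\{t\}$. Then $q$ is certain if and only
if the result is a positive instance of $\Cert(q)$.
\end{lemma}
\begin{proof}
Enlarge the family of one atom $G$ to all sets that coincide on each key
class with some state. This preserves (S1) and (S2). We show that it also
preserves certainty. Suppose that $q$ fails in a world that uses a new
state $r$ of $G$. Consider the valuations that satisfy the other atoms in
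this world. Since $k(G)\subseteq\fix(G)$, any two that agree on $s(G)$
agree on $k(G)$, by (S1). So in each group of $G$ they can use at most one
key class. By (S2) some old state coincides with $r$ on all these classes,
and $q$ fails with that state too.

After we have done this for every atom, all key classes are independent.
To falsify $q$ it is best to leave a class empty whenever that is
possible. In the other classes the possible choices are exactly the tuples
that were kept.
\end{proof}

The next lemma extends to scopes the exchange argument used for unattacked
variables in~\cite{Wij12,KW17}.

\begin{lemma}\label{lem:common}
Let $q'\subseteq q$, and let $Y$ be a set of variables disjoint from $U_H$
for all $H\in q'$. Fix the states of the atoms outside $q'$. If $q$ is
certain, then there is one tuple over $Y$ that extends to a satisfying
valuation for every choice of states for $q'$.
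\end{lemma}
\begin{proof}
We consider only worlds with the fixed states. Let $\ans(r)$ be the set of
restrictions to $Y$ of the valuations that satisfy $q$ in the world $r$.
These sets are nonempty and there are finitely many worlds. So it suffices
to find, for any worlds $r$ and $r'$, a world whose set is contained in
$\ans(r)\cap\ans(r')$. We use induction on the number of groups on which
$r$ and $r'$ differ.

If no satisfying valuation of $r$ uses such a group, then
$\ans(r)\subseteq\ans(r')$ and we are done. Otherwise let $\theta$ satisfy
$q$ in $r$ and use a group $g$, of an atom $H\in q'$, on which the worlds
differ. Obtain $\tilde r$ from $r$ by taking the part in $g$ from $r'$. By
the induction hypothesis it is enough to show that
$\ans(\tilde r)\subseteq\ans(r)$.

Let $\theta'$ satisfy $q$ in $\tilde r$. If it does not use $g$, then it
satisfies $q$ in $r$. Otherwise $\theta$ and $\theta'$ agree on $s(H)$.
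Both satisfy the atoms other than $H$ in $r$, so they agree on $\fix(H)$.
Let $\mu$ equal $\theta$ on $U_H$ and $\theta'$ elsewhere. By (A1), $\mu$
equals $\theta$ on $H$ and on every atom that meets $U_H$. It equals
$\theta'$ on all other atoms. So $\mu$ satisfies $q$ in $r$, and it agrees
with $\theta'$ on $Y$.
\end{proof}

\begin{theorem}\label{thm:scoped}
For a fixed scoped query $q$ without a critical pair, certainty can be
decided in polynomial time using avoidance tests.
\end{theorem}
\begin{proof}
We use induction on the number of coupled atoms. If there are none, apply
Lemma~\ref{lem:uncoupled}, (A3), and Theorem~\ref{thm:kw}. Otherwise let
$G$ be coupled, and put $W=\fix(G)$ and $U=U_G$. Let $q_1$ consist of the
atoms that do not meet $U$, and $q_2$ of the atoms other than $G$ that do.
Let $X$ be the set of variables outside $U$ that occur in $G$ or in $q_2$.
By (A1), $s(G)\subseteq X\subseteq W$. An atom whose FD is used to derive
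$W$ from $s(G)$ has all its variables in $W$, so it belongs to $q_1$.

\medskip\noindent
\emph{Step 1: $U_H\subseteq U\setminus v(G)$ for every $H\in q_2$.}
The attack of $G$ on $H$ is strong, so $H$ does not attack $G$. Thus $U_H$
avoids $v(G)$, and in particular $s(G)$. By (A2) the complement of $U_H$ is
closed under the FDs of $q_1$, so $U_H$ avoids $W$. Every variable of $U_H$
is therefore reachable from $v(H)\setminus W\subseteq U$ by a path that
avoids $W$, and so it belongs to $U$.

\medskip\noindent
\emph{Step 2: the inner queries.}
Let $a$ be a tuple over $X$ of constants of the input, and let $t\in T_G$
agree with $a$ on the common variables. Obtain $q_2[a,t]$ from $q_2$ by
fixing the variables of $X\cup v(G)$ to these values. That is, remove these
variables from all atoms, and restrict the tuples and states accordingly.
Conditions (S1) and (S2) and the avoidance tests carry over.

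The remaining variables are those of $U\setminus v(G)$, and in $q$ they
occur only in atoms of $q_2$. So any derivation of a remaining variable by
FDs in $q$ restricts to a derivation in $q_2[a,t]$. On the remaining
variables, the sets $\fix(H)$ and $\cl(s(H))$ can therefore only grow, and
$U_H$ can only shrink. No new attack, strong attack, or coupled atom
appears, and $G$ is gone. By the induction hypothesis we can compute
\[
B_a=\{t\in T_G\mid t\text{ agrees with }a\text{ and }q_2[a,t]\text{ is certain}\}.
\]

\noindent
\emph{Step 3: the outer query.}
Let $N$ be a new atom with $s(N)=k(N)=v(N)=X$. Its only state is
\[
\{a\mid\text{no state of }G\text{ avoids }B_a\},
\]
which we compute with avoidance tests. The atom $N$ is not coupled and
attacks nothing. By (A2) the complement of $U$ is closed under all FDs of
$q$, and no FD of $q_2\cup\{G\}$ applies within it. So for $H\in q_1$ the
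sets $\fix(H)$ and $\cl(s(H))$ avoid $U$, and they are the same in $q$ and
in $q_1\cup\{N\}$. Any two variables of $X$ are joined in $q$ by a path
through $U$, so $U_H$ does not grow. Thus $q_1\cup\{N\}$ has no critical
pair and has fewer coupled atoms than $q$. Its certainty can be decided by
the induction hypothesis.

\medskip\noindent
\emph{Step 4: $q$ is certain if and only if $q_1\cup\{N\}$ is.}
Suppose that $q_1\cup\{N\}$ is certain, and take a world of $q$. Some
valuation satisfies $q_1$ and restricts to a tuple $a$ in the state of $N$.
The state of $G$ contains some $t\in B_a$, and $q_2[a,t]$ holds in the
world. Together these give a valuation that satisfies $q$.

Conversely, suppose that $q_1\cup\{N\}$ fails for some states of $q_1$.
Call $a$ \emph{active} if it extends to a valuation that satisfies $q_1$ in
these states. For every active $a$, some state of $G$ avoids $B_a$. Two
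active tuples that agree on $s(G)$ are equal, because the FDs of $q_1$
derive $W\supseteq X$ from $s(G)$. So the sets $B_a$ of distinct active
tuples lie in distinct groups. By (S2) a single state of $G$ avoids all of
them. Fix this state as well.

Assume that $q$ is certain. By Step~1, Lemma~\ref{lem:common} applies to
$q'=q_2$ and the set $Y$ of all variables outside $U\setminus v(G)$. The
tuple that it provides restricts to an active $a$ and to a tuple $t$ of the
fixed state of $G$, and $q_2[a,t]$ is certain. So $t\in B_a$, a
contradiction.

The recursion has constant depth, and each call makes polynomially many
further calls and tests.
\end{proof}

\subsection{From preferred repairs to uncertain databases}

Fix one of the three families and an input $(I,\succ)$, and suppose that
all depths are finite. We define an uncertain database for $Q^\flat$. An
atom $R$ of $Q$ has one state, the set of its matching facts. The tuples of
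a selector $R_i$ are the projections of these facts to $\var(D_i)$. We
identify them with the \emph{matching} $i$-clusters, those that contain a
matching fact.

The \emph{parent} of an $i$-cluster is the $1$-block containing it if
$i=1$, and the $(i-1)$-cluster containing it otherwise. The groups of $R_i$
correspond to parents. Every preferred repair that meets a parent $p$
induces a \emph{local state} at $p$, namely the set of matching
$i$-clusters of $p$ that it meets. If no preferred repair meets $p$, then
the only local state at $p$ is empty. A state of $R_i$ is a union of local
states, one for each parent. Condition (S1) holds by
Lemma~\ref{lem:layers}, and (S2) holds by construction.

A world may combine local states that no single preferred repair induces.
For narrow atoms this does not affect the answer.

\begin{lemma}\label{lem:translation}
If all atoms are narrow, then $Q$ holds in all preferred repairs if and
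only if $Q^\flat$ is certain.
\end{lemma}
\begin{proof}
The \emph{view} of a world on $R$ consists of the matching facts whose
$i$-cluster is in the state of $R_i$ for all $1\leq i\leq d$. A world
satisfies $Q^\flat$ if and only if its views satisfy $Q$. Given a preferred
repair $J$, take the local states that it induces at the parents that it
meets, and arbitrary local states elsewhere. By induction on the level,
this world has the same views as $J$. By Lemma~\ref{lem:view}, a preferred
repair that falsifies $Q$ therefore gives a world that falsifies $Q^\flat$.

Conversely, take a falsifying world and an atom $R$ of depth $d\geq1$. Call
an $R$-fact of $I$ \emph{relevant} if it is $\theta(R)$ for a valuation
$\theta$ that satisfies, in this world, all atoms other than $R$ and its
selectors. No relevant fact is in the view of the world. We construct a
preferred repair of the $R$-facts whose view also has no relevant fact. We
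can then replace the states of $R_1,\ldots,R_d$ by states with that view,
and the world remains falsifying. Doing this for each atom in turn yields
a preferred repair that falsifies $Q$.

There are no conflicts between $1$-blocks, so we treat each $1$-block $p_1$
separately. We define parents $p_1\supseteq p_2\supseteq\cdots$, each met
by some preferred repair. Given $p_i$, let $J_i$ be a preferred repair that
meets $p_i$ and induces the local state of $R_i$ that the world has at
$p_i$. Stop if $i=d$ or if $p_i$ has no relevant fact. Otherwise the
relevant facts of $p_i$ lie in one $i$-block. This is trivial for $i=1$,
and for $2\leq i<d$ it follows from Lemma~\ref{lem:narrow} and (S1). Let
$p_{i+1}$ be the $i$-cluster of that block that $J_i$ meets.

Let $J$ be the last of the repairs $J_i$. It meets all the $p_i$. Suppose
that a relevant fact $g\in p_1$ is in the view of $J$. If $g\in p_i$ and
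$p_{i+1}$ is defined, then $p_{i+1}$ and the $i$-cluster of $g$ lie in one
$i$-block and both meet $J$, so they are equal. Hence $g$ lies in all the
$p_i$, and the process stopped at $i=d$. For every $i\leq d$ the repair
$J_i$ meets the $i$-cluster of $g$. So $g$ is in the view of the world, a
contradiction. Thus $J\cap p_1$ is the required repair of $p_1$.
\end{proof}

\begin{lemma}\label{lem:tests}
For completion-optimal repairs, avoidance tests are in PTIME. Tests for a
subset of one key class are in NL.
\end{lemma}
\begin{proof}
Only selectors need an argument, and a test for $B$ can be done parent by
parent. It succeeds at $p$ if no completion-optimal repair meets $p$, or if
some completion-optimal repair meets $p$ and none of the clusters of $B$
in $p$. By Lemma~\ref{lem:layers}(ii), both questions ask whether there is
a schedule that obeys a list of requirements of the form ``the earliest
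fact of the block $b$ lies in the set $b'\subseteq b$''. For $R_i$ there
are $i-1$ requirements saying that $p$ is met. In the second question there
is one more for each $i$-block of $p$ that contains a cluster of $B$.

Build a schedule from the front. An unlisted fact is \emph{eligible} if all
facts that dominate it are listed and, for every requirement whose set
$b\setminus b'$ contains it, some fact of $b$ is listed. Append eligible
facts as long as possible. If all facts get listed, the schedule obeys the
requirements. If a suitable schedule exists, then at each step its first
unlisted fact is eligible, so the process does not stop early.

If $B$ lies in one key class, then only one parent matters and there are at
most $d$ requirements. Guess an earliest fact in $b'$ for each of them, and
add to $\succ$ the edges from that fact to the rest of $b$. It remains to
check acyclicity. The whole test is in NL, because NL is closed under
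complement~\cite{Imm88,Sze88}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.}
Suppose that $(F,Q)$ is not tame. Then some depth is infinite, or some atom
is not narrow, or all atoms are narrow and there is a critical pair.
Propositions~\ref{prop:infinite}, \ref{prop:wide}, \ref{prop:classical},
and~\ref{prop:critical} give coNP-hardness in these cases.
Theorem~\ref{thm:known} gives membership.

Suppose that $(F,Q)$ is tame. The lower bounds in (a), (b), and (c) are
Propositions~\ref{prop:low} and~\ref{prop:classical}. Membership in PTIME
follows from Lemma~\ref{lem:translation}, Theorem~\ref{thm:scoped}, and
Lemma~\ref{lem:tests}. If no selector is coupled, then
Lemma~\ref{lem:uncoupled} reduces the problem to $\Cert(Q^\flat)$, using
only tests within one key class. By (A3) and Theorem~\ref{thm:kw},
$\Cert(Q^\flat)$ is in LOGSPACE. So $\CQA{C}$ is decidable in logarithmic
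space with an NL oracle, and hence it is in NL.

If all depths are at most $1$, then every parent is a $1$-block. A
$1$-cluster is met by a completion-optimal repair if and only if it
contains an undominated fact. The instance of Lemma~\ref{lem:uncoupled}
consists of these clusters, taken in the blocks where all of them are
matching. This instance is first-order definable, so Theorem~\ref{thm:kw}
gives the upper bounds in (c) and (d).

\medskip\noindent\emph{Part 2.}
In a simple pair, the repairs of a $1$-block of an atom of depth $1$ are
its $1$-clusters. A cluster is Pareto optimal if and only if no single fact
dominates all its facts. It is globally optimal if and only if no other
cluster contains a dominating fact for each of its facts. Both conditions
are first-order, so the upper bounds follow as in the preceding paragraph.
The lower bound is Proposition~\ref{prop:classical}.

\medskip\noindent\emph{Part 3.}
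If the pair is not simple, then both problems are coNP-hard by
Theorem~\ref{thm:pareto}. If it is simple but not tame, then $Q^\flat$ has
a critical pair of uncoupled atoms, and Proposition~\ref{prop:classical}
applies. Theorems~\ref{thm:known} and~\ref{thm:global} now settle
$\CQA{P}$ and the $\Pi^p_2$-complete case of $\CQA{G}$. In the remaining
case, the FDs of every atom of positive depth are equivalent to one FD or
to two key dependencies. By Lemma~\ref{lem:view} the truth of $Q$ does not
depend on how the other relations are repaired. So it suffices to guess
repairs for the atoms of positive depth, and their global optimality can be
checked in PTIME by Theorem~\ref{thm:known}. Hence $\CQA{G}$ is in coNP.
\qed

\section{Related work}\label{sec:related}

In~\cite{SCM12}, Staworko, Chomicki, and Marcinkowski introduce the three
families and prove the general upper bounds. They show $\Pi^p_2$-hardness
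for a particular set of four FDs and coNP-hardness for a particular set of
two FDs. Their framework covers denial constraints, and their tractable
case allows Boolean combinations of ground atoms. Neither is covered by our
classification.

In~\cite{FKK15}, Fagin, Kimelfeld, and Kolaitis prove that checking global
optimality is tractable for one FD or two keys per relation, and
coNP-complete otherwise. We use their algorithm. Theorem~\ref{thm:global}
shows that on the hard side of their dichotomy every query with an atom of
positive depth over the hard relation is $\Pi^p_2$-hard.

In~\cite{KLP16}, Kimelfeld, Livshits, and Peterfreund study whether the
preferred repair is unique. For Pareto optimality their boundary is also
one FD per relation. For global optimality they prove
$\Pi^p_2$-completeness for the FDs $A\to B$ and $\varnothing\to C$, and the
two-cluster construction of Section~\ref{sec:global} uses the same conflict
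pattern. For completion optimality uniqueness is always tractable, unlike
query answering.

Attack graphs are due to Wijsen~\cite{Wij12}, and the classification for
primary keys to Koutris and Wijsen~\cite{KW17,KW19}. Their theorem is the
base case of our induction and the source of the lower bounds in
Proposition~\ref{prop:classical}. The cleaning step in that proposition is
a form of their purification. The valuations in
Proposition~\ref{prop:critical} are modeled on their reduction for attack
cycles of length two. Scopes, coupled atoms, and narrowness have no
counterpart for primary keys, where the choices in different blocks are
independent.

The nesting of blocks and clusters is known from the counting of repairs.
Livshits and Kimelfeld~\cite{LK17} use it for FDs whose left-hand sides
form a chain. Calautti et al.~\cite{CLPS22} use it to classify the counting
of repairs that satisfy a self-join-free conjunctive query, without
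priorities. Our layers apply this decomposition to an arbitrary set of FDs
for as many steps as it goes.

Bienvenu and Bourgaux study optimal repairs for ontologies~\cite{BB20} and
for universal constraints~\cite{BB23}. Their bounds concern whole languages
of constraints and queries, and do not classify individual pairs. The
matchings in Proposition~\ref{prop:infinite} are weakly stable matchings
with ties, for which related hardness results appear in~\cite{MIIMM02}. The
procedure in Lemma~\ref{lem:tests} is the usual feasibility test for AND/OR
precedence constraints~\cite{MSS04}.

\section{Conclusions and future work}\label{sec:future}

We have determined the data complexity of preferred consistent query
answering for all sets of FDs and all Boolean self-join-free conjunctive
queries without built-in predicates. Figure~\ref{fig:summary} shows the
classes that occur. For global and Pareto optimality, the tractable cases
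reduce to primary keys by a first-order reduction. Completion optimality
has further tractable cases, and each of them is complete for NL or for
PTIME.

\begin{figure}[htb]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Optimality & FO & LOGSPACE & NL & PTIME & coNP & $\Pi^p_2$\\
\hline\hline
Global & $\bullet$ & $\bullet$ & & & $\bullet$ & $\bullet$\\
\hline
Pareto & $\bullet$ & $\bullet$ & & & $\bullet$ & \\
\hline
Completion & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & \\
\hline
\end{tabular}
\caption{\label{fig:summary}The cases of Theorem~\ref{thm:main}. All
columns except FO denote completeness.}
\end{figure}

Several questions remain. A classification for queries with self-joins
would include the corresponding problem for primary keys without
priorities. For denial constraints, conflicts can span several relations,
and the layers would need a replacement. Finally, most of our reductions
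use the freedom to choose the priority. They do not classify ordinary
consistent query answering under arbitrary FDs, nor the case in which a
fixed rule derives the priority from the data.

\end{document}
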